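\documentclass{article}
\usepackage[top=2.5cm,bottom=2.5cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\inner}[1]{\langle #1\rangle}
\newcommand{\norm}[1]{\Vert #1\Vert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Lag}{\mathcal{L}}
\newcommand{\NX}{\mathcal{N}_{\X}}
\newcommand{\TX}{\mathcal{T}_{\X}}
\newcommand{\tp}{^\top}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\nul}{null}
\DeclareMathOperator{\lin}{lin}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{defin}[theo]{Definition}
\newtheorem{assumpt}[theo]{Assumption}
\numberwithin{equation}{section}

\title{Exact Envelopes without Projective Mappings\\ for Optimization with Nonconvex Constraints}
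\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study minimization over $\{x\in\X: c(x)=0\}$, where $\X$ is compact and convex and $c$ is smooth. The semi-envelope of Hu, Liu, Toh and Xiao smooths this problem under two hypotheses: the constraints are nondegenerate, and $\X$ has a projective mapping. We show that a $C^\infty$ projective mapping exists if and only if $\X$ is pointedly $C^\infty$-reducible, and that the exponential, nonsymmetric power and doubly nonnegative cones lack even a Lipschitz one. We then remove the second hypothesis and weaken the first. For every $\X$, a weighted difference of two forward-backward envelopes of the Lagrangian gives a continuously differentiable, coercive, unconstrained function. Under Robinson's condition and uniqueness of multipliers, suitable parameters make its stationary points, local minimizers and global minimizers in any prescribed sublevel set coincide with those of the problem. The function has a closed form costing two projections onto $\X$ under the two hypotheses above, for degenerate problems with a KKT error bound, and, for every $\X$, after almost every small perturbation of the linear cost and right-hand side. In the last two cases a single-loop first-order method converges linearly from any feasible point.
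\end{abstract}

\section{Introduction}

The subject of this paper is the problem
\begin{equation}\tag{NCP}\label{NCP}
\min_{x\in\R^n}\ F(x):=f(x)+h(x)\qquad\text{s.t.}\quad x\in\K:=\{x\in\X: c(x)=0\}.
\end{equation}
Here $\X\subset\R^n$ is compact and convex, and $h:\R^n\to\R$ is convex. We access $\X$ and $h$ only through the proximal mapping of $g:=h+\mathbb{I}_{\X}$, where $\mathbb{I}_{\X}$ is the indicator function. In the main case $h=0$ this mapping is the projection onto $\X$, and we call it a projection in general. Our standing assumption is as follows.

\begin{assumpt}\label{A}
\begin{enumerate}
\item The mappings $f:\R^n\to\R$ and $c:\R^n\to\R^p$ have Lipschitz second derivatives and compact support.
\item The set $\K$ is nonempty and satisfies Robinson's condition: if $x\in\K$ and $\nabla c(x)\eta$ lies in the normal cone $\NX(x)$, then $\eta=0$.
\end{enumerate}
\end{assumpt}

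Compact support is only a normalization. Multiplying $f$ and $c$ by a smooth cutoff that equals one near $\X$ does not change \eqref{NCP}.

The model covers nonlinear conic programs on bounded regions and nonsmooth optimization on compact manifolds given by equations. Without the constraint $c(x)=0$, the forward-backward envelope \cite{PB,STP} turns it into a smooth unconstrained problem at the cost of one projection per evaluation. With that constraint, the same construction would need the projection onto the nonconvex set $\K$.

Hu, Liu, Toh and Xiao \cite{HLTX} avoid this projection by a semi-envelope, which removes the constraint $x\in\X$ and keeps $c(x)=0$. For $h=0$ they prove that it has the correct first-order stationary points near $\K$. Their first hypothesis is constraint nondegeneracy:
\begin{equation}\label{ND}
x\in\K,\quad \nabla c(x)\eta\in\spn\NX(x)\quad\Longrightarrow\quad\eta=0 .
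\end{equation}
Their second is that one is given a \emph{projective mapping} with locally Lipschitz derivative. This is a field $Q$ of positive semidefinite matrices on $\R^n$ such that
\begin{equation}\label{Q}
\nul Q(x)=\spn\NX(x)\qquad\text{for all }x\in\X .
\end{equation}
Projective mappings also underlie the exact penalty of \cite{XTWT} and the alternating projection method of \cite{XWTT}. These papers supply formulas for $Q$ for particular sets.

A similar restriction appears in the older theory of exact augmented Lagrangians, which are minimized jointly in the point and the multiplier \cite{DG}. The continuously differentiable ones known to us treat equations, inequalities, second-order cones and semidefinite cones \cite{DL,FL,Dol}, and they use the algebraic form of complementarity in these cones. For a general convex term there are the proximal augmented Lagrangian \cite{DKJ}, whose saddle points are sought, and methods that solve a sequence of smoothed subproblems \cite{DO}. This leaves the following question.
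\begin{quote}
Which convex sets have a projective mapping, and can an exact smooth envelope for \eqref{NCP} be built from projections alone, for every convex set?
\end{quote}

We answer both parts. Let $\Lag(x,\lambda):=f(x)+\inner{\lambda,c(x)}$. A \emph{kernel} is a convex $C^1$ function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(0)=\omega'(0)=0$; the basic choice is $\omega=0$. For $a,\mu\in(0,1]$, put $k_\mu(s):=s^2/(2\mu)+\omega(s)$ and
\begin{align}
\varphi_\mu(x,\lambda)&:=\min_y\ \Lag(x,\lambda)+\inner{\nabla_x\Lag(x,\lambda),y-x}+g(y)+k_\mu\big(\norm{(y-x,\,c(x))}\big),\label{short}\\
\varphi(x,\lambda)&:=\min_z\ \Lag(x,\lambda)+\inner{\nabla_x\Lag(x,\lambda),z-x}+g(z)+\tfrac12\norm{z-x}^2.\label{long}
\end{align}
We call the following function on $\R^n\times\R^p$ the \emph{difference envelope}:
\begin{equation}\tag{DE}\label{DE}
\psi_\mu(x,\lambda):=(1+a)\varphi_\mu(x,\lambda)-a\varphi(x,\lambda)+\big(\mu\norm{\lambda}^2-1\big)_+^2 .
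\end{equation}
The last term serves only to make $\psi_\mu$ coercive. For $\omega=0$, the value and gradient of $\psi_\mu$ require two projections and no linear system. For other kernels, the stepsize of one projection is found from a monotone scalar equation.

Our main result, Theorem \ref{main}, shows that for small $a$ and $\mu$ the difference envelope is exact: in a prescribed sublevel set, its stationary points, local minimizers and global minimizers are those of \eqref{NCP}, paired with their multipliers. This holds in each of the following cases.
\begin{enumerate}
\item \emph{Every convex set, with unique multipliers.} Here $\omega$ must be chosen suitably, and one explicit kernel serves all semialgebraic problems. In particular, for $h=0$, nondegeneracy \eqref{ND} suffices with no condition on $\X$.
\item \emph{Every convex set, and almost every small perturbation} of the linear cost and right-hand side, with $\omega=0$ (Theorem \ref{generic}).
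\item \emph{The hypotheses of \cite{HLTX}}, with $\omega=0$ (Proposition \ref{fromQ}). The projective mapping need not be known.
\item \emph{Problems with a KKT error bound}, with $\omega=0$. The multipliers need not be unique.
\end{enumerate}
In cases 2--4, a single-loop first-order method has complexity $O(\varepsilon^{-2})$, and in cases 2 and 4 it converges linearly (Theorem \ref{rate}). The exponent $2$ is known in other settings \cite{HLTX,SDH}. Compared with \cite{HLTX}, the price is $p$ more variables and the second parameter $a$. As there, the threshold for $\mu$ depends on the problem. Theorem \ref{structure} and Proposition \ref{noQ} answer the first part of the question.

Several ingredients are classical. Adding a stationarity residual to an augmented Lagrangian is the idea of Di Pillo and Grippo \cite{DG}. Up to the terms in $c$, the difference $\varphi_\mu-\varphi$ with $\omega=0$ is the D-gap function of \cite{Peng,YTF}. Forward-backward envelopes are used in \cite{HTWX} to turn minimax problems into minimization problems, and envelopes with nonquadratic kernels are studied in \cite{KA}. The new step is Lemma \ref{key}. It shows that a spurious stationary point would produce two approximate KKT pairs whose multipliers differ by much more than their primal points and residuals. Its proof uses Robinson's condition and the monotonicity of $\partial g$, and nothing about the boundary of $\X$.

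Section 2 fixes notation and the notions of stationarity. Section 3 proves the results above. Section 4 gives two examples that mark the limits of the construction, and Section 5 concludes.

\section{Preliminary}

\subsection{Notation}

Norms are Euclidean norms or the induced operator norms, and $s_+:=\max\{s,0\}$. The matrix $\nabla c(x)\in\R^{n\times p}$ is the transposed Jacobian. We write $\TX(x)$ for the tangent cone and $\lin\TX(x)=(\spn\NX(x))^\perp$ for the largest subspace in it. The proximal mapping is $\prox_{tg}(x):=\arg\min_y\, g(y)+\norm{y-x}^2/(2t)$. We set $F^*:=\min_\K F$.

\subsection{Stationarity}

For $y\in\X$ and $\lambda\in\R^p$, define the residual
\[
r(y,\lambda):=\norm{c(y)}+\dist\big(0,\nabla_x\Lag(y,\lambda)+\partial g(y)\big).
\]
If $r(x,\lambda)=0$, we call $(x,\lambda)$ a \emph{KKT pair} and $x$ a \emph{KKT point}, and we write $\lambda\in\Lambda(x)$. Under Assumption \ref{A}, local minimizers of \eqref{NCP} are KKT points, and the same holds after adding a smooth function to $f$ \cite[Chapters 6 and 10]{RW}. For $h=0$, condition \eqref{ND} implies Robinson's condition and uniqueness of multipliers, because two multipliers at $x$ satisfy $\nabla c(x)(\lambda-\lambda')\in\spn\NX(x)$.

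The closed form $\omega=0$ needs one of two quantitative properties.

\begin{defin}\label{regular}
A KKT point $\bar x$ is \emph{regular} if there are an open neighborhood $U$ of $\bar x$ and constants $\kappa,\epsilon>0$ such that one of the following holds.
\begin{enumerate}
\item[(L)] For all $y,y'\in\X\cap U$ and $\lambda,\lambda'$ with $r(y,\lambda),r(y',\lambda')\le\epsilon$,
\[
\norm{\lambda-\lambda'}\le\kappa\big(r(y,\lambda)+r(y',\lambda')+\norm{y-y'}\big).
\]
\item[(E)] For all $y\in\X\cap U$ and $\lambda$ with $r(y,\lambda)\le\epsilon$,
\[
\norm{y-\bar x}+\dist(\lambda,\Lambda(\bar x))\le\kappa\, r(y,\lambda).
\]
\end{enumerate}
\end{defin}

Property (L) allows nonisolated KKT points. Property (E) is the usual KKT error bound and allows nonunique multipliers. In nonlinear programming, such a bound holds near each multiplier that satisfies the second-order sufficient condition \cite{HG}.

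\section{The Difference Envelope for \eqref{NCP}}

Section \ref{s:const} introduces the constants, and Section \ref{s:basic} proves exactness. Section \ref{s:reg} gives sufficient conditions for regularity, Section \ref{s:alg} analyzes a gradient method, and Section \ref{s:Q} treats the existence of projective mappings.

\subsection{Basic constants}\label{s:const}

We begin with a uniform form of Robinson's condition.

\begin{lem}\label{CQ}
Under Assumption \ref{A} there are $\gamma,R_0>0$ and $\epsilon_0\in(0,1]$ such that the following hold for all $\lambda\in\R^p$ whenever $\dist(x,\X)+\norm{c(x)}\le\epsilon_0$.
\begin{enumerate}
\item Some $\hat y\in\X$ satisfies $\inner{\nabla c(x)\lambda,\hat y-x}\le-\gamma\norm{\lambda}$.
\item If $v\in\partial g(y)$ and $\norm{\nabla c(x)\tp(y-x)}\le\gamma/2$, then $\norm{\lambda}\le R_0\big(1+\norm{\nabla_x\Lag(x,\lambda)+v}\big)$.
\end{enumerate}
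\end{lem}

\begin{proof}
The function $(x,\lambda)\mapsto\min_{\hat y\in\X}\inner{\nabla c(x)\lambda,\hat y-x}$ is continuous, and it is negative for $x\in\K$ and $\norm\lambda=1$. The compact sets $\{x:\dist(x,\X)+\norm{c(x)}\le\epsilon\}$ decrease to $\K$ as $\epsilon\downarrow0$. This gives part 1.

For part 2, put $\xi=\nabla_x\Lag(x,\lambda)+v$. Since $\inner{v,\hat y-y}\le h(\hat y)-h(y)$,
\[
\tfrac\gamma2\norm\lambda\le\inner{\nabla c(x)\lambda,y-\hat y}\le\inner{\xi-\nabla f(x),y-\hat y}+h(\hat y)-h(y).
\]
The claim follows because $\X$ is compact and $\nabla f$ is bounded.
\end{proof}

Set $R_1:=R_0(2+\operatorname{diam}\X)$. Fix $L\ge1$ with $\norm{\nabla^2_{xx}\Lag(x,\lambda)}\le L$ for all $x$ and all $\norm\lambda\le R_1+1$. Taking $x=y$ in Lemma \ref{CQ} shows that
\begin{equation}\label{bdd}
r(y,\lambda)\le\epsilon_0\quad\Longrightarrow\quad\norm\lambda\le R_1 .
\end{equation}
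The graph of $\partial g$ is closed. Hence the KKT pairs form a compact set, and
\begin{equation}\label{cluster}
r(y_k,\lambda_k)\to0\quad\Longrightarrow\quad\text{$(y_k,\lambda_k)$ is bounded and its cluster points are KKT pairs.}
\end{equation}
If $\norm\lambda\le R_1+1$ and $\xi\in\nabla_x\Lag(y,\lambda)+\partial g(y)$, then convexity of $g$ gives
\begin{equation}\label{lag}
F(y')+\inner{\lambda,c(y')}\ge F(y)+\inner{\lambda,c(y)}+\inner{\xi,y'-y}-\tfrac L2\norm{y'-y}^2\qquad\text{for all }y'\in\X .
\end{equation}

Finally, define the nondecreasing function
\[
\vartheta(s):=\sup\big\{\norm{\lambda-\lambda'}:\ r(y,\lambda)+r(y',\lambda')+\norm{y-y'}\le s\big\}.
\]
We call a kernel \emph{admissible} if $\omega'(s)>0$ for $s>0$ and $\vartheta(s^{1/3})/\omega'(s)\to0$ as $s\downarrow0$.

\begin{lem}\label{kernel}
Let Assumption \ref{A} hold, and let every KKT point have a unique multiplier. Then an admissible kernel exists. If $\X$ is semialgebraic and $f,c,h$ are semialgebraic near $\X$, then the kernel with $\omega'(s)=1/\log(2+1/s)$ is admissible.
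\end{lem}

\begin{proof}
By \eqref{cluster} and uniqueness, $\vartheta(s)\to0$ as $s\downarrow0$. Choose a continuous increasing $\bar\vartheta$ with $\bar\vartheta(0)=0$ and $\bar\vartheta\ge\vartheta$ near $0$, and let $\omega'(s)=\bar\vartheta(s^{1/3})^{1/2}$. For semialgebraic data, $\vartheta$ is a semialgebraic function near $0$ that tends to $0$. It is therefore $O(s^\theta)$ for some $\theta>0$.
\end{proof}

\subsection{Basic properties and exactness}\label{s:basic}

The problems \eqref{short} and \eqref{long} are strongly convex with compact domain $\X$. Their minimizers $y$ and $z$ are unique and continuous in $(x,\lambda)$. At a given $(x,\lambda)$ we abbreviate $c=c(x)$ and $\nabla c=\nabla c(x)$, and we put
\begin{equation}\label{not}
\begin{gathered}
q=\nabla_x\Lag(x,\lambda),\quad H=\nabla_{xx}^2\Lag(x,\lambda),\quad d=y-x,\quad e=z-x,\quad w=(1+a)d-ae,\\
m=\norm{(d,c)},\qquad \frac1t=\frac1\mu+\frac{\omega'(m)}{m},\qquad \sigma=\frac mt,\qquad \delta=\frac ct,
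\end{gathered}
\end{equation}
with $t=\mu$ if $m=0$. Thus $0<t\le\mu\le1$, and $t=\mu$ when $\omega=0$.

\begin{lem}\label{grad}
Under Assumption \ref{A}, $\psi_\mu$ is continuously differentiable, and $\nabla\psi_\mu$ is locally Lipschitz if $\omega=0$. Where $\mu\norm\lambda^2\le1$,
\begin{equation}\label{eq:grad}
\nabla_x\psi_\mu=(1+a)(\nabla c\,\delta-d/t)+ae+Hw,\qquad\nabla_\lambda\psi_\mu=c+\nabla c\tp w .
\end{equation}
Moreover, at every $(x,\lambda)$,
\begin{gather}
-q-d/t\in\partial g(y),\qquad -q-e\in\partial g(z),\label{incl}\\
(1+1/t)\inner{d,e}\ge\norm e^2+\norm d^2/t,\qquad\norm d\le\norm e\le\norm d/t,\label{mono}\\
\varphi_\mu-\varphi\ge\tfrac12\norm{d-e}^2.\label{gap}
\end{gather}
\end{lem}

\begin{proof}
The function $k_\mu(\norm\cdot)$ is $C^1$, with gradient $(d,c)/t$ at $(d,c)$. So \eqref{incl} states the optimality of $y$ and $z$. By Danskin's theorem, $\varphi_\mu$ and $\varphi$ are $C^1$, with
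\[
\nabla\varphi_\mu=\big(Hd+\nabla c\,\delta-d/t,\ c+\nabla c\tp d\big),\qquad\nabla\varphi=\big(He-e,\ c+\nabla c\tp e\big).
\]
This gives \eqref{eq:grad}. By \eqref{incl}, $y=\prox_{tg}(x-tq)$ and $z=\prox_g(x-q)$. Both are locally Lipschitz in $(x,\lambda)$ when $t=\mu$.

Monotonicity of $\partial g$ gives $\inner{e-d/t,d-e}\ge0$, which is the first part of \eqref{mono}. The Cauchy--Schwarz inequality then yields $(\norm e-\norm d)(\norm e-\norm d/t)\le0$, which gives the second. The objective in \eqref{long} is $1$-strongly convex, and its value at $y$ is at most $\varphi_\mu$. This proves \eqref{gap}.
\end{proof}

By \eqref{incl} and \eqref{mono}, $(x,\lambda)$ is a KKT pair if and only if $m=0$.

To evaluate $\psi_\mu$ with a nonzero kernel, write $m(t)=\norm{(\prox_{tg}(x-tq)-x,\,c)}$ and solve $m(t)/t=k_\mu'(m(t))$ for $t\in(0,\mu]$. The argument for \eqref{mono} shows that the left side is nonincreasing in $t$ and the right side is nondecreasing, so bisection applies.

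Fix $a\in(0,1]$ and a level $\ell\ge\max_\K F$, and let
\[
\Omega_\mu:=\{(x,\lambda):\psi_\mu(x,\lambda)\le\ell\}.
\]
From now on, constants in $O(\cdot)$ may depend on the problem, $a$ and $\ell$, but not on $\mu$ or on the point. The next lemma locates the sublevel set.

\begin{lem}\label{level}
Under Assumption \ref{A}, $\psi_\mu$ is coercive. For all sufficiently small $\mu$, we have $m=O(\sqrt\mu)$ and $\lambda=O(1)$ on $\Omega_\mu$. In particular, \eqref{eq:grad} holds on $\Omega_\mu$.
\end{lem}

\begin{proof}
We have $\norm\lambda\norm c+\norm q\norm d\le m^2/(4\mu)+\mu(\norm\lambda^2+\norm q^2)$ and $q=O(1+\norm\lambda)$. Hence
\[
\varphi_\mu\ge m^2/(4\mu)-C_1(1+\mu\norm\lambda^2)
\]
for a constant $C_1$. Choose $C_2$ with $(s-1)_+^2\ge(2C_1+1)s-C_2$ for all $s\ge0$. Since $\varphi_\mu\ge\varphi$,
\[
\psi_\mu\ge m^2/(4\mu)+\mu\norm\lambda^2-C_1-C_2 .
\]
As $m\ge\dist(x,\X)$, this proves coercivity and $m=O(\sqrt\mu)$ on $\Omega_\mu$.

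For small $\mu$, Lemma \ref{CQ} therefore applies on $\Omega_\mu$, and $\norm c\le\gamma/2$ there. Inserting $\hat y$ in \eqref{long} gives $\varphi\le C_3-\gamma\norm\lambda/2$ for a constant $C_3$. Thus $\ell\ge\psi_\mu\ge-2C_1-C_2-aC_3+a\gamma\norm\lambda/2$.
\end{proof}

We now describe a nearly stationary point that is not a KKT pair. The two approximate KKT pairs mentioned in the introduction are $(z,\lambda)$ and $(y,\lambda+\delta)$.

\begin{lem}\label{key}
Let Assumption \ref{A} hold, let $a\le1/(4L)$, and let $\mu$ be sufficiently small. If $(x,\lambda)\in\Omega_\mu$ satisfies $m>0$ and $\norm{\nabla\psi_\mu(x,\lambda)}\le2m$, then
\begin{gather}
\sigma=O(\norm\delta),\qquad\sigma=O(1),\label{k1}\\
r(z,\lambda)+\norm{y-z}=O(\sqrt t\,\sigma),\qquad r(y,\lambda+\delta)\le9L\sqrt{at}\,\sigma,\label{k2}\\
\inner{c(y),\delta}=\big(1+O(\sqrt t)\big)\,t\sigma^2 .\label{k3}
\end{gather}
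\end{lem}

\begin{proof}
We first bound $H$ independently of $a$. By \eqref{eq:grad},
\[
a\nabla c\tp e=c+(1+a)\nabla c\tp d-\nabla_\lambda\psi_\mu=O(m)=O(\sqrt\mu).
\]
So Lemma \ref{CQ}(2) applies at $z$ with $v=-q-e$. Since $\norm e\le1+\operatorname{diam}\X$, it gives $\norm\lambda\le R_1$, and hence $\norm H\le L$.

Next we bound $e$. Expanding the product and using \eqref{mono},
\begin{align*}
\inner{(1+a)d/t-ae,\,w}&=(1+a)^2\norm d^2/t+a^2\norm e^2-a(1+a)(1+1/t)\inner{d,e}\\
&\le(1+a)\norm d^2/t-a\norm e^2 .
\end{align*}
Also $\inner{\nabla c\,\delta,w}=\inner{\delta,\nabla_\lambda\psi_\mu}-\norm c^2/t$. Taking the inner product of $\nabla_x\psi_\mu$ with $w$ therefore gives
\begin{equation}\label{star}
a\norm e^2+\inner{Hw,w}\le(1+a)t\sigma^2+\inner{\nabla_x\psi_\mu,w}-(1+a)\inner{\nabla_\lambda\psi_\mu,\delta}.
\end{equation}
Here $\norm{\nabla\psi_\mu}\le2t\sigma$, $\norm\delta\le\sigma$, $\norm e\le\sigma$ and $\norm w\le2t\sigma+a\norm e$. So the right side of \eqref{star} is at most $(6+2a+4t)t\sigma^2$, while
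\[
|\inner{Hw,w}|\le8Lt^2\sigma^2+2La^2\norm e^2\le8Lt^2\sigma^2+\tfrac a2\norm e^2 .
\]
For small $\mu$ we obtain $\frac a2\norm e^2\le8t\sigma^2$, that is,
\begin{equation}\label{ebound}
\norm e\le4\sqrt{t/a}\,\sigma .
\end{equation}

Put $\xi:=\nabla c\,\delta-d/t$. By \eqref{incl}, $\xi\in\nabla_x\Lag(x,\lambda+\delta)+\partial g(y)$. By \eqref{eq:grad}, $(1+a)\xi=\nabla_x\psi_\mu-ae-Hw$. Hence
\begin{equation}\label{xi}
\norm\xi\le2La\norm e+O(m)\le8L\sqrt{at}\,\sigma+O(t\sigma).
\end{equation}
The first bound shows that $\xi=O(1)$. Since $d=O(\sqrt\mu)$, Lemma \ref{CQ}(2) gives $\lambda+\delta=O(1)$, and so $\delta=O(1)$. The second bound gives
\[
\sigma\le\norm\delta+\norm{\nabla c\,\delta-\xi}=O(\norm\delta)+O(\sqrt t\,\sigma).
\]
For small $\mu$ this proves \eqref{k1}.

By \eqref{incl} and the boundedness of $\lambda$ and $\lambda+\delta$,
\begin{equation}\label{res}
r(z,\lambda)=O(\norm c+\norm e),\qquad r(y,\lambda+\delta)\le\norm\xi+O(m).
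\end{equation}
Together with $\norm{y-z}\le2\norm e$, \eqref{ebound} and \eqref{xi}, this proves \eqref{k2}. Finally,
\[
\inner{c(y),\delta}=\inner{c,\delta}+\inner{d,\nabla c\,\delta}+O(\norm d^2)=t\sigma^2+\inner{d,\xi}+O(t^2\sigma^2),
\]
and \eqref{k3} follows from \eqref{xi}.
\end{proof}

The first estimate in \eqref{res} uses only \eqref{incl} and a bound on $\lambda$, and we shall use it in that generality. The lemma also shows that, under Robinson's condition alone, every stationary point in $\Omega_\mu$ has $r(z,\lambda)=O(\sqrt\mu)$. The main theorem makes this error zero.

\begin{theo}\label{main}
Let Assumption \ref{A} hold, together with one of the following:
\begin{enumerate}
\item[(A)] every KKT point is regular, and $\omega=0$;
\item[(B)] every KKT point has a unique multiplier, and $\omega$ is admissible.
\end{enumerate}
Then there is $\bar a>0$ with the following property. For every $a\in(0,\bar a]$ and $\ell\ge\max_\K F$ there is $\bar\mu>0$ such that, for all $\mu\in(0,\bar\mu]$:
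\begin{enumerate}
\item The stationary points of $\psi_\mu$ in $\Omega_\mu$ are exactly the KKT pairs of \eqref{NCP}, and $\psi_\mu(x,\lambda)=F(x)$ at each of them. In case (A),
\begin{equation}\label{slope}
\norm{\nabla\psi_\mu(x,\lambda)}\ge\mu\big(\norm{c(x)}+\norm{z-x}\big)\qquad\text{on }\Omega_\mu .
\end{equation}
\item A point $(\bar x,\bar\lambda)\in\Omega_\mu$ is a local minimizer of $\psi_\mu$ if and only if $\bar x$ is a local minimizer of \eqref{NCP} and $\bar\lambda\in\Lambda(\bar x)$.
\item The minimum of $\psi_\mu$ over $\R^n\times\R^p$ is $F^*$. It is attained exactly at the pairs $(\bar x,\bar\lambda)$ in which $\bar x$ solves \eqref{NCP} and $\bar\lambda\in\Lambda(\bar x)$.
\end{enumerate}
\end{theo}

\begin{proof}
In case (B), let $\bar a=1/(4L)$. In case (A), cover the compact set of KKT points by finitely many neighborhoods $U_i$ from Definition \ref{regular}, with centers $\bar x_i$ and common constants $\kappa\ge1$ and $\epsilon\le\epsilon_0$. Then let $\bar a=1/(400L^3\kappa^2)$.

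We call $\bar x_i$ an \emph{(E)-center} if (E) holds on $U_i$. It is then the only KKT point in $U_i$. Every other KKT point lies in some $U_i$ on which (L) holds, and so has a unique multiplier. In case (B) there are no (E)-centers. We take $\mu$ so small that Lemmas \ref{level} and \ref{key} apply, $\mu(R_1+1)^2\le1$ and $\mu\le1/(2L)$.

\medskip\noindent\emph{Step 1: stationary points.}
At a KKT pair, $c=d=e=0$ and $\norm\lambda\le R_1$. Hence $\psi_\mu=F(x)\le\ell$ and $\nabla\psi_\mu=0$. We claim that, for small $\mu$, no point satisfies the hypotheses of Lemma \ref{key}. The claim gives $\norm{\nabla\psi_\mu}\ge2m$ on $\Omega_\mu$. This proves part 1, since $\norm c+\norm e\le2m/\mu$ when $\omega=0$.

Suppose that $(x,\lambda)$ satisfies those hypotheses. In case (B), note that $\sqrt t\,\sigma=\sqrt{m\sigma}=O(\sqrt m)$ and $m=O(\sqrt\mu)$. For small $\mu$, \eqref{k2} thus gives $\norm\delta\le\vartheta(m^{1/3})$. Then \eqref{k1} gives
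\[
\omega'(m)\le\sigma=O\big(\vartheta(m^{1/3})\big),
\]
which contradicts admissibility for small $\mu$.

In case (A), the quantities in \eqref{k2} are $O(\sqrt\mu)$. By \eqref{cluster}, for small $\mu$ the points $y$ and $z$ lie in a common $U_i$, and both residuals are at most $\epsilon$. If (L) holds on $U_i$, then $\norm\delta=O(\sqrt\mu\,\sigma)$. This contradicts \eqref{k1}, because $\sigma>0$.

If (E) holds on $U_i$, choose $\bar\lambda\in\Lambda(\bar x_i)$ with $\norm{\lambda-\bar\lambda}\le\kappa\,r(z,\lambda)=O(\sqrt\mu\,\sigma)$. Write $r^+=r(y,\lambda+\delta)$. Apply \eqref{lag} to $(y,\lambda+\delta)$ with $y'=\bar x_i$, and to $(\bar x_i,\bar\lambda)$ with $y'=y$; both are permitted by \eqref{bdd}. Adding the two inequalities gives
\[
\inner{\lambda+\delta-\bar\lambda,c(y)}\le r^+\norm{y-\bar x_i}+L\norm{y-\bar x_i}^2\le2L\kappa^2(r^+)^2\le162L^3\kappa^2a\,\mu\sigma^2\le\tfrac12\mu\sigma^2 .
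\]
By \eqref{k3} and $c(y)=O(\mu\sigma)$, the left side equals $(1+O(\sqrt\mu))\mu\sigma^2$. This is again a contradiction for small $\mu$, and the claim follows.

\medskip\noindent\emph{Step 2: global minimizers.}
The coercive function $\psi_\mu$ attains its minimum, and every minimizer lies in $\Omega_\mu$. By Step 1, every minimizer is a KKT pair. Since $\psi_\mu=F$ on all KKT pairs, part 3 follows.

\medskip\noindent\emph{Step 3: local minimizers of $\psi_\mu$ give local minimizers of \eqref{NCP}.}
Let $(\bar x,\bar\lambda)\in\Omega_\mu$ be a local minimizer of $\psi_\mu$. It is a KKT pair by Step 1. For $x\in\K$ and $\norm\lambda\le R_1$, inserting $y=x$ in \eqref{short} gives $\varphi_\mu\le F(x)$, and convexity of $g$ gives $\varphi\ge F(x)-r(x,\lambda)^2/2$. Therefore
\begin{equation}\label{upper}
\psi_\mu(x,\lambda)\le(1+a)F(x)-a\varphi(x,\lambda)\le F(x)+\tfrac a2\,r(x,\lambda)^2 .
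\end{equation}
Suppose that there are $x_k\in\K$ with $x_k\to\bar x$ and $F(x_k)<F(\bar x)$.

First assume that $\bar x$ is not an (E)-center, so that $\Lambda(\bar x)=\{\bar\lambda\}$. Let $u_k$ minimize $F+L\norm{\cdot-x_k}^2$ over $\K$. By \eqref{lag} at $(\bar x,\bar\lambda)$,
\[
L\norm{u_k-x_k}^2\le F(\bar x)-F(u_k)\le\tfrac L2\norm{u_k-\bar x}^2 ,
\]
so $u_k\to\bar x$. Optimality of $u_k$ provides $\lambda_k$ with $r(u_k,\lambda_k)\le2L\norm{u_k-x_k}$, and $\lambda_k\to\bar\lambda$ by \eqref{cluster}. For large $k$, \eqref{upper} gives
\[
\psi_\mu(u_k,\lambda_k)\le F(u_k)+2aL^2\norm{u_k-x_k}^2\le F(x_k)<\psi_\mu(\bar x,\bar\lambda),
\]
a contradiction.

Now assume that $\bar x$ is an (E)-center. For any $x$, put $s=\norm{x-\bar x}$ and $q=\nabla_x\Lag(x,\bar\lambda)$. Then $\Lag(x,\bar\lambda)+\inner{q,\bar x-x}\ge f(\bar x)-Ls^2/2$. Since $-\nabla_x\Lag(\bar x,\bar\lambda)\in\partial g(\bar x)$, we also have
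\[
g(z)+\inner{q,z-\bar x}\ge g(\bar x)-Ls\big(\norm{z-x}+s\big)\qquad\text{for all }z .
\]
Inserting both bounds in \eqref{long} gives $\varphi(x,\bar\lambda)\ge F(\bar x)-2L^2s^2$. Local minimality and the first inequality in \eqref{upper} now yield
\[
F(x)\ge F(\bar x)-2aL^2\norm{x-\bar x}^2\qquad\text{for all $x\in\K$ near $\bar x$}.
\]
Let $s_k=\norm{x_k-\bar x}$, and let $u_k$ minimize $F+32aL^2\norm{\cdot-x_k}^2$ over $\{u\in\K:\norm{u-x_k}\le s_k\}$. For large $k$ we get $32aL^2\norm{u_k-x_k}^2<2aL^2(2s_k)^2$, so $\norm{u_k-x_k}<s_k/2$. The ball constraint is thus inactive, and $r(u_k,\lambda_k)\le32aL^2s_k$ for some $\lambda_k$. By (E),
\[
s_k/2\le\norm{u_k-\bar x}\le32\kappa aL^2s_k ,
\]
which contradicts $a\le\bar a$.

\medskip\noindent\emph{Step 4: local minimizers of \eqref{NCP} give local minimizers of $\psi_\mu$.}
Let $\bar x$ minimize $F$ over $\K\cap B$, where $B$ is a closed ball centered at $\bar x$, and let $\bar\lambda\in\Lambda(\bar x)$.

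First assume that $\bar x$ is not an (E)-center. Let $(x,\lambda)$ be close to $(\bar x,\bar\lambda)$. Then $y$ and $z$ are close to $\bar x$, and $m$ is small. From \eqref{gap} and $\mu\le1/(2L)$,
\begin{equation}\label{lower}
\psi_\mu(x,\lambda)\ge F(y)+\inner{\lambda,c(y)}+\frac{m^2}{4\mu}+\omega(m)+\frac a2\norm{y-z}^2 .
\end{equation}
Let $u$ minimize $F+\frac L2\norm{\cdot-y}^2$ over $\K\cap B$. Comparison with $\bar x$ gives $\norm{u-y}\le\norm{\bar x-y}$, so $u$ lies in the interior of $B$. Hence $L(y-u)\in\nabla_x\Lag(u,\lambda')+\partial g(u)$ for some $\lambda'$. By \eqref{bdd} and \eqref{lag},
\[
F(y)+\inner{\lambda',c(y)}\ge F(u)+\tfrac L2\norm{y-u}^2\ge F(\bar x)+\tfrac12\norm{y-u}^2 .
\]
Put $\Delta=\norm{y-u}+\norm{y-z}$. There is a constant $C$, independent of $\bar x$ and $\mu$, such that $\norm{c(y)}\le Cm$ and
\[
r(u,\lambda')+r(z,\lambda)+\norm{u-z}\le C(\Delta+m).
\]
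Here we used \eqref{res} and $\norm e\le\Delta+m$. Thus \eqref{lower} gives
\begin{equation}\label{sand}
\psi_\mu(x,\lambda)-F(\bar x)\ge\frac a4\Delta^2+\frac{m^2}{4\mu}+\omega(m)-Cm\norm{\lambda-\lambda'} .
\end{equation}
In case (A), property (L) gives $\norm{\lambda-\lambda'}\le\kappa C(\Delta+m)$. The right side of \eqref{sand} is then nonnegative once $1/(4\mu)\ge\kappa C^2+\kappa^2C^4/a$.

In case (B), $\norm{\lambda-\lambda'}\le\vartheta(C(\Delta+m))$, and $\Delta,m\to0$ as $(x,\lambda)\to(\bar x,\bar\lambda)$. Close to this pair, if $\Delta\ge\sqrt m$, then $Cm\norm{\lambda-\lambda'}\le a\Delta^2/4$. If instead $\Delta<\sqrt m$, then admissibility and convexity of $\omega$ give
\[
Cm\norm{\lambda-\lambda'}\le Cm\,\vartheta\big((m/2)^{1/3}\big)\le\tfrac m2\,\omega'(m/2)\le\omega(m).
\]
So the right side of \eqref{sand} is nonnegative in case (B) too.

Finally, assume that $\bar x$ is an (E)-center. It is an isolated KKT point, so after shrinking $B$ it is the only minimizer of $F$ on $\K\cap B$. Let $(x_\mu,\lambda_\mu)$ minimize $\psi_\mu$ over $B\times\R^p$. Its value is at most $F(\bar x)$, so it lies in $\Omega_\mu$. By Lemma \ref{level}, at this point $m=O(\sqrt\mu)$ and
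\[
F(\bar x)\ge\psi_\mu\ge\varphi_\mu\ge F(y)-O(\sqrt\mu).
\]
Every cluster point of $x_\mu$ as $\mu\downarrow0$ therefore minimizes $F$ on $\K\cap B$, and so $x_\mu\to\bar x$. For small $\mu$, $x_\mu$ is interior to $B$ and $(x_\mu,\lambda_\mu)$ is stationary. By Step 1 it is a KKT pair, with value $F(x_\mu)\ge F(\bar x)$. Hence $(\bar x,\bar\lambda)$ also minimizes $\psi_\mu$ over $B\times\R^p$. There are finitely many (E)-centers, so one threshold $\bar\mu$ serves them all.
\end{proof}

\subsection{When two projections suffice}\label{s:reg}

We give two sufficient conditions for case (A). The first contains the setting of \cite{HLTX}.

\begin{prop}\label{fromQ}
Let Assumption \ref{A} and \eqref{ND} hold with $h=0$. If $\X$ has a locally Lipschitz projective mapping, then every KKT point satisfies (L).
\end{prop}

\begin{proof}
By \eqref{ND} and \eqref{Q}, $Q(\bar x)\nabla c(\bar x)$ is injective at every $\bar x\in\K$. So the smallest singular value of $Q(y)\nabla c(y)$ is bounded away from zero for $y$ near $\bar x$. Since $Q(y)$ annihilates $\NX(y)$, we have $Q(y)\nabla_x\Lag(y,\lambda)=O(r(y,\lambda))$, and likewise at $(y',\lambda')$. Subtracting, and using \eqref{bdd} and the Lipschitz continuity of $Q$, gives
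\[
Q(y)\nabla c(y)(\lambda-\lambda')=O\big(r(y,\lambda)+r(y',\lambda')+\norm{y-y'}\big).\qedhere
\]
\end{proof}

The second condition asks nothing of $\X$. Generic regularity of KKT systems is classical for nonlinear programs \cite{SR} and for semialgebraic problems \cite{DIL}. For an arbitrary convex set we apply the Lipschitz form of Sard's theorem to Robinson's normal map \cite{Rob}.

\begin{theo}\label{generic}
Let Assumption \ref{A} hold. Replace $f$ by $f-\inner{u,\cdot}$ and $c$ by $c-b$ near $\X$, where $u\in\R^n$ and $\norm b\le\epsilon_0/2$. The perturbed problem satisfies Assumption \ref{A}. For Lebesgue almost every $(u,b)$, each of its KKT points has a unique multiplier and satisfies (E), so Theorem \ref{main} applies to it with $\omega=0$.
\end{theo}

\begin{proof}
Robinson's condition follows from Lemma \ref{CQ}(1). A minimizer $x$ of $\norm{c-b}^2$ over $\X$ has $\norm{c(x)}\le2\norm b\le\epsilon_0$ and $-\nabla c(x)(c(x)-b)\in\NX(x)$. The same lemma then gives $c(x)=b$, so the perturbed problem is feasible.

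Let $P=\prox_g$, and define a locally Lipschitz map from $\R^{n+p}$ to itself by
\[
N(\zeta,\lambda):=\big(\nabla_x\Lag(P(\zeta),\lambda)+\zeta-P(\zeta),\ c(P(\zeta))\big).
\]
Let $\Sigma$ be the set where $N$ is not differentiable or has a singular derivative. By Rademacher's theorem and the area formula \cite[Chapter 3]{EG}, $N(\Sigma)$ has measure zero. Fix $(u,b)\notin N(\Sigma)$. Near each solution $(\bar\zeta,\bar\lambda)$ of $N=(u,b)$ there is then a constant $\kappa$ with
\begin{equation}\label{calm}
\norm{\zeta-\bar\zeta}+\norm{\lambda-\bar\lambda}\le\kappa\norm{N(\zeta,\lambda)-(u,b)} .
\end{equation}

Let $\bar x$ be a KKT point of the perturbed problem, and let $r$ and $\Lambda$ refer to that problem. The injective affine map $\lambda\mapsto(\bar x+u-\nabla_x\Lag(\bar x,\lambda),\lambda)$ sends the convex set $\Lambda(\bar x)$ into the solution set. Solutions are isolated by \eqref{calm}, so $\Lambda(\bar x)=\{\bar\lambda\}$. Let $(\bar\zeta,\bar\lambda)$ be the corresponding solution.

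Take any sequence with $y_k\to\bar x$ and $r(y_k,\lambda_k)\to0$. By \eqref{cluster}, $\lambda_k\to\bar\lambda$. Choose $v_k\in\partial g(y_k)$ attaining the distance in $r(y_k,\lambda_k)$, and put $\zeta_k=y_k+v_k$. Then $P(\zeta_k)=y_k$, $\zeta_k\to\bar\zeta$ and $\norm{N(\zeta_k,\lambda_k)-(u,b)}\le r(y_k,\lambda_k)$. Since $P$ is nonexpansive, \eqref{calm} gives the inequality in (E) for all large $k$. The sequence was arbitrary, so (E) holds.
\end{proof}

\subsection{An inexact gradient method}\label{s:alg}

Let $\omega=0$. The only second-order term in \eqref{eq:grad} is $Hw$, and a difference of gradients can replace it. Given $(x_k,\lambda_k)$ and constants $\eta,\tau>0$, compute
\begin{equation}\label{alg}
\begin{aligned}
q_k&=\nabla_x\Lag(x_k,\lambda_k),\qquad y_k=\prox_{\mu g}(x_k-\mu q_k),\qquad z_k=\prox_g(x_k-q_k),\\
w_k&=(1+a)y_k-az_k-x_k,\\
x_{k+1}&=x_k-\eta\Big[\tfrac{1+a}\mu\big(\nabla c(x_k)c(x_k)+x_k-y_k\big)+a(z_k-x_k)+\tfrac1\tau\big(\nabla_x\Lag(x_k+\tau w_k,\lambda_k)-q_k\big)\Big],\\
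\lambda_{k+1}&=\lambda_k-\eta\big[c(x_k)+\nabla c(x_k)\tp w_k\big].
\end{aligned}
\end{equation}
The method never projects onto $\{x:c(x)=0\}$.

\begin{theo}\label{rate}
Assume case (A) of Theorem \ref{main}. Let $x_0\in\K$, $\lambda_0=0$ and $a\le\bar a$. Choose $\ell\ge\max_\K F$ with $\ell\ge(1+a)F(x_0)-a\varphi(x_0,0)$, and let $\mu\le\bar\mu$. For all sufficiently small $\eta$ and $\tau$, the iterates \eqref{alg} satisfy
\[
\min_{k<K}\ r(z_k,\lambda_k)=O\left(\frac1\mu\sqrt{\frac{\ell-F^*}{\eta K}}\right)\qquad\text{for all }K\ge1 .
\]
If every KKT point satisfies (E), then $(x_k,\lambda_k)$ converges R-linearly to a KKT pair.
\end{theo}

\begin{proof}
By \eqref{upper}, $(x_0,\lambda_0)\in\Omega_\mu$. Write the update as a step $-\eta G$. On $\Omega_\mu$, both $e$ and $\lambda$ are bounded and $\norm w\le3\norm e$. Hence $G-\nabla\psi_\mu=O(\tau\norm w^2)=O(\tau\norm e)$. By \eqref{slope}, $\norm{G-\nabla\psi_\mu}\le\frac12\norm{\nabla\psi_\mu}$ on $\Omega_\mu$ for small $\tau$.

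Let $\beta$ be a Lipschitz constant of $\nabla\psi_\mu$ on a ball that contains all points within distance $1$ of $\Omega_\mu$. Take $\eta\le2/(9\beta)$ with $\eta\norm G\le1$ on $\Omega_\mu$. Writing $\psi^k$ and $\nabla\psi^k$ for the value and gradient at $(x_k,\lambda_k)$, we get
\begin{equation}\label{desc}
\psi^{k+1}\le\psi^k-\tfrac\eta2\norm{\nabla\psi^k}^2+\tfrac98\beta\eta^2\norm{\nabla\psi^k}^2\le\psi^k-\tfrac\eta4\norm{\nabla\psi^k}^2 .
\end{equation}
By induction the iterates stay in $\Omega_\mu$. Summing \eqref{desc}, and using $\psi^k\ge F^*$, \eqref{slope} and \eqref{res}, proves the first claim.

If (E) holds at every KKT point, there are finitely many of them, and the sets $Z_i=\{\bar x_i\}\times\Lambda(\bar x_i)$ are compact and disjoint. The residuals and the steps tend to zero, so by \eqref{cluster} the iterates approach a single $Z_i$, and $\psi^k\downarrow F(\bar x_i)$. By (E), \eqref{res} and \eqref{slope}, for large $k$ the distance $D_k$ from $(x_k,\lambda_k)$ to $Z_i$ is at most $C\norm{\nabla\psi^k}$, with $C$ independent of $k$. On $Z_i$ we have $\psi_\mu=F(\bar x_i)$ and $\nabla\psi_\mu=0$. Thus
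\[
\psi^k-F(\bar x_i)\le\tfrac\beta2D_k^2\le\tfrac\beta2C^2\norm{\nabla\psi^k}^2 .
\]
With \eqref{desc}, this shows that $\psi^k-F(\bar x_i)$ decays geometrically. By \eqref{desc} again, so do the step lengths.
\end{proof}

\subsection{Existence of projective mappings}\label{s:Q}

In this subsection $\X$ is any closed convex set. The following notion is that of Bonnans and Shapiro \cite[Section 3.4.4]{BS}.

\begin{defin}
The set $\X$ is \emph{pointedly $C^k$-reducible} if for every $\bar x\in\X$ there are an open neighborhood $U$, an integer $j\ge0$, a $C^k$ map $\Xi:U\to\R^j$ and a closed convex set $\mathcal C\subset\R^j$ such that $\X\cap U=\Xi^{-1}(\mathcal C)$, $\Xi(\bar x)=0$, $\nabla\Xi(\bar x)$ has rank $j$, and $\mathcal T_{\mathcal C}(0)$ contains no line.
\end{defin}

The first half of the next proof straightens a set along the flows of tangent vector fields, a standard device in differential geometry \cite{Sus}.

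\begin{theo}\label{structure}
Let $k\in\{1,2,\dots,\infty\}$. If $\X$ has a $C^k$ projective mapping, then it is pointedly $C^k$-reducible. If it is pointedly $C^k$-reducible, then it has a $C^{k-1}$ projective mapping. In particular, $\X$ has a $C^\infty$ projective mapping if and only if it is pointedly $C^\infty$-reducible.
\end{theo}

\begin{proof}
Let $Q$ be a $C^k$ projective mapping and let $\bar x\in\X$. For $x\in\X$ the range of $Q(x)$ is $\lin\TX(x)$. Choose $u_1,\dots,u_l$ so that the vectors $Q(\bar x)u_i$ form a basis of $E:=\lin\TX(\bar x)$. The fields $V_i=Q(\cdot)u_i$ satisfy $\pm V_i(x)\in\TX(x)$ on $\X$.

A closed set is forward invariant under any locally Lipschitz field that lies in its tangent cones \cite{Bre}. So the local flow $\Phi_i^s$ of $V_i$ satisfies $\Phi_i^s(x)\in\X$ if and only if $x\in\X$. The $C^k$ map
\[
\Theta(s,\zeta):=\Phi_1^{s_1}\circ\dots\circ\Phi_l^{s_l}(\bar x+\zeta),\qquad(s,\zeta)\in\R^l\times E^\perp,
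\]
has an invertible derivative at the origin. Let $\Xi$ be the $\zeta$-component of its local inverse, and let $\mathcal C=(\X-\bar x)\cap E^\perp$. Near $\bar x$, we have $x\in\X$ if and only if $\Xi(x)\in\mathcal C$. The cone $\mathcal T_{\mathcal C}(0)\subset\TX(\bar x)\cap E^\perp$ contains no line, because every line in $\TX(\bar x)$ lies in $E$.

Conversely, take a reduction at $\bar x$, and shrink $U$ so that $\nabla\Xi$ has rank $j$ on it. Let $P(x)$ be the orthogonal projector onto $\nul\nabla\Xi(x)\tp$; it is of class $C^{k-1}$. For $x\in\X\cap U$ we have $\NX(x)=\nabla\Xi(x)\mathcal N_{\mathcal C}(\Xi(x))$ by \cite[Exercise 6.7]{RW}. Hence
\begin{equation}\label{sub}
\spn\NX(x)\subset\nul P(x).
\end{equation}
As $\mathcal T_{\mathcal C}(0)$ contains no line, $\mathcal N_{\mathcal C}(0)$ spans $\R^j$. Thus $\bar x$ belongs to $\X_j:=\{x\in\X:\dim\spn\NX(x)=j\}$, and by dimension \eqref{sub} is an equality on $\X_j\cap U$.

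Choose a smooth $\chi\ge0$ with compact support in $U$ and $\chi(\bar x)>0$. For each $j$, countably many of the open sets $\{\chi>0\}$ built at points of $\X_j$ cover $\X_j$. List the resulting pairs, for all $j$, as $(\chi_i,P_i)$. Put $Q=\sum_i\epsilon_i\chi_iP_i$, where $\epsilon_i>0$ is so small that the derivatives of the $i$th term up to order $\min\{i,k-1\}$ are bounded by $2^{-i}$. Then $Q$ is positive semidefinite and of class $C^{k-1}$. For $x\in\X$,
\[
\nul Q(x)=\bigcap_{i:\,\chi_i(x)>0}\nul P_i(x)=\spn\NX(x).\qedhere
\]
\end{proof}

So the hypothesis of \cite{HLTX} holds for every pointedly $C^3$-reducible set, and only for pointedly $C^1$-reducible sets. It fails for several standard sets.

\begin{prop}\label{noQ}
None of the following sets has a locally Lipschitz projective mapping:
\begin{enumerate}
\item the unit $\ell_\nu$ ball in $\R^n$, for $1<\nu<2$ and $n\ge2$;
\item the power cone $\{x\in\R^3:x_1,x_2\ge0,\ x_1^\alpha x_2^{1-\alpha}\ge|x_3|\}$, for $\alpha\in(0,1)\setminus\{\frac12\}$;
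\item the exponential cone, which is the closure of $\{x\in\R^3:x_2>0,\ x_2\exp(x_1/x_2)\le x_3\}$;
\item the cone of positive semidefinite $n\times n$ matrices with nonnegative entries, for $n\ge4$.
\end{enumerate}
The same holds for their intersections with a sufficiently large ball.
\end{prop}

\begin{proof}
Let $Q$ be a locally Lipschitz projective mapping and let $\bar x\in\X$. If $y\in\X$ is near $\bar x$ and $v\in\spn\NX(y)$, then $Q(\bar x)v=(Q(\bar x)-Q(y))v$. Therefore
\begin{equation}\label{nec}
\dist\big(v,\spn\NX(\bar x)\big)=O\big(\norm{y-\bar x}\,\norm v\big).
\end{equation}
We violate this local condition as $s\downarrow0$. The standard basis vectors are written $\mathbf e_i$.

(1) Take $\bar x=\mathbf e_1$, $y=((1-s^\nu)^{1/\nu},s,0,\dots,0)$ and $v=(y_1^{\nu-1},s^{\nu-1},0,\dots,0)$. The left side of \eqref{nec} is $s^{\nu-1}$, and the right side is $O(s)$.

(2) By symmetry assume $\nu:=1/\alpha\in(1,2)$. Near $\bar x=\mathbf e_2$ the cone is given by $x_1\ge|x_3|^\nu x_2^{1-\nu}$, so $\spn\NX(\bar x)=\R\mathbf e_1$. Take $y=(s^\nu,1,s)$ and $v=(-1,(1-\nu)s^\nu,\nu s^{\nu-1})$, and conclude as in (1).

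(3) Take $\bar x=\mathbf e_3$ and $y=(s\log(1/s),s,1)$. The cone contains $-\mathbf e_1$ and all these points $y$, which forces $\NX(\bar x)\subset\R\mathbf e_2$. The vector $v=(1,1+\log s,-s)$ is normal at $y$. The left side of \eqref{nec} is at least $1$, and the right side is $O(s\log^2s)$.

(4) Write $u\odot u'=u{u'}\tp+u'u\tp$. The semidefinite and nonnegative cones have a common interior point, so their normal cones add. Thus
\[
\spn\NX(Y)=\spn\{u\odot u':u,u'\in\nul Y\}+\spn\{\mathbf e_i\odot\mathbf e_j:Y_{ij}=0\}.
\]
Let $Y_s$ be the Gram matrix of $(1,0),(1,0),(1,1),(0,s)$ and $n-4$ zero vectors. Its entries $(1,4)$ and $(2,4)$ vanish, and its null space contains $u=\mathbf e_1-\mathbf e_2$ and $u'=\mathbf e_4-s(\mathbf e_3-\mathbf e_1)$. For $s>0$, therefore,
\[
v:=u\odot(\mathbf e_3-\mathbf e_1)=(u\odot\mathbf e_4-u\odot u')/s\in\spn\NX(Y_s).
\]
On the other hand, $\nul Y_0=\spn\{u,\mathbf e_4,\dots,\mathbf e_n\}$ and $(Y_0)_{13}=1$. So every matrix in $\spn\NX(Y_0)$ has zero $(1,3)$ entry, whereas $v_{13}=1$.
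\end{proof}

\section{Examples}

We report no numerical experiments. The two examples below show that the hypotheses of Theorem \ref{main} cannot simply be dropped. In both, $h=0$, $c(x)=x_1$, and the origin is optimal with $F^*=0$.

\subsection{A nondegenerate problem that needs a nonzero kernel}

Let $\X=\{x\in\R^2:|x_1|^{3/2}\le x_2\le1\}$ and $f(x)=x_2$. Condition \eqref{ND} holds, so case (B) applies with the explicit kernel of Lemma \ref{kernel}.

Now take $\omega=0$. The minimum of $\lambda s+|s|^{3/2}$ over $s$ is $-\frac4{27}|\lambda|^3$, attained at $|s|=\frac49\lambda^2$. So for fixed $\mu$, both $\varphi_\mu(0,\lambda)$ and $\varphi(0,\lambda)$ equal $-\frac4{27}|\lambda|^3+o(|\lambda|^3)$ as $\lambda\to0$. Hence $\inf\psi_\mu<F^*$ for all $a$ and $\mu$. The same computation defeats every affine combination of finitely many quadratic envelopes of this kind. In particular, ``almost every'' cannot be replaced by ``every'' in Theorem \ref{generic}.

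\subsection{A degenerate problem for which no kernel works}

Let $\X=\{x\in\R^3:\max\{x_1,\,2x_2^2-x_1\}\le x_3\le1\}$ and $f(x)=x_3-x_2^2$. Robinson's condition holds because $(0,0,\frac12)$ is a feasible interior point of $\X$. At the origin, $\Lambda(0)=[-1,1]$.

Take $x=(s^2,s,s^2)\in\X$ and $\lambda=-1$. Then $\Lag(x,\lambda)=-s^2$, $\nabla_x\Lag(x,\lambda)=(-1,-2s,1)$ and $(1,0,-1)\in\NX(x)$. The argument for \eqref{upper} gives
\[
\psi_\mu(x,\lambda)\le-s^2+(1+a)k_\mu(s^2)+2as^2=-(1-2a)s^2+o(s^2).
\]
So $\inf\psi_\mu<F^*$ for every kernel, every $\mu$ and every $a<\frac12$. Robinson's condition alone therefore does not yield Theorem \ref{main}.

\section{Conclusion}

Smooth projective mappings exist exactly for the pointedly reducible convex sets, and several standard cones have none. Exact envelopes do not need them. For every compact convex set, the difference envelope removes both constraints of \eqref{NCP} and preserves KKT pairs, local minimizers and global minimizers, under Robinson's condition and uniqueness of multipliers. For almost every perturbation of the problem it costs two projections per evaluation.

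Two limitations remain. The thresholds $\bar a$ and $\bar\mu$ depend on constants that are rarely known in advance, and the theorem says nothing about stationary points above the chosen level. An adaptive choice of the parameters and a numerical comparison with the semi-envelope are left for future work.

\end{document}
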